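# Instrumental Variable-based Identification of Causal Effects and Potential Outcome Types with an Unrestricted Confounder and Generic Compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized trial with noncompliance, a proxy of the unmeasured confounder can identify causal effects. Existing results assume, for example, that the confounder has few categories or that it affects the proxy only through the potential outcomes. We give identification conditions that, within the instrument-and-proxy model, involve only the observed distribution. The treatment is binary, the confounder may take values in any space, and a negligible set of compliance mechanisms is excluded.

We reweight the trial by signed functions of the proxy. A reweighting that makes the trial look unconfounded, and satisfies an observable dimension condition, is proved to isolate a true latent stratum. If such weights span the constants, the causal effects and the whole distribution of latent risks are identified. A companion rank condition identifies the joint probabilities of potential outcomes without any cross-world independence assumption.

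Both conditions attain exact limits. Suppose that there are $r$ arms, $K$ outcome levels and enough proxy categories. The first condition holds for almost every model with $k\le 2(r-1)(K-1)$ latent classes. The second holds for almost every model with a proxy of the potential outcome types if $K\le 2r-2$. Beyond these limits, every valid identification rule must abstain almost everywhere.

## Introduction

### Practical Background

When subjects do not follow their assignment, a randomized trial generally yields only bounds on the causal effect (Balke and Pearl 1997). Baseline covariates narrow the bounds (Cai, Kuroki, and Sato 2007). Kawakami (2021) showed that one covariate can do much more. If it is a proxy of the potential outcome type, then a two-arm trial with a binary outcome identifies both the causal effects and the proportions of subjects helped and harmed.

One aim of that work was to avoid specifying the number of categories of the confounder, which an investigator rarely knows. The present paper pursues this aim. We ask when the trial data can themselves establish the latent structure on which identification rests.

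### Problem Description

Let $Z$ be the assignment, $X$ the treatment received, $Y$ the outcome, $W$ a baseline covariate and $U$ the unmeasured confounder. Kawakami starts from the structural equations

$$X=g_X(Z,U,\epsilon_X),\qquad Y=g_Y(X,U,\epsilon_Y),\qquad W=g_W(U,\epsilon_W), \tag{1}$$

where $Z$, $U$ and the disturbances are independent and $U$ is arbitrary. His theorem additionally assumes that $W$ remains independent of $(Z,X)$ when $U$ is replaced by the pair of potential outcomes $(Y_0,Y_1)$. This assumption does not follow from (1), and it conditions on two variables that are never observed together.

We keep (1) and impose no further restriction on $U$. It is tempting to fit a simple latent model and accept it if it reproduces the data. That is not valid in general. As we show, three latent classes reproduce an open set of two-arm trials with a binary outcome and a three-level proxy, although the effects in these trials are not identifiable. The problem is to decide which fits reveal the true structure.

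### Theoretical Background

For discrete variables, Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018) require two proxies with at least as many levels as $U$. If one of them is a binary assignment, $U$ can have only two levels. The completeness conditions used for continuous variables are in general untestable (Canay, Santos, and Shaikh 2013). Yao and Yin (2026) identify the average effect with a binary instrument, using two proxies and assumed latent bridge functions. Kawakami, Shingaki, and Kuroki (2023) and Shingaki and Kuroki (2023) develop the approach based on proxies of the potential outcome types.

The outcome can serve as a further measurement of $U$ (Hu 2008; Allman, Matias, and Rhodes 2009; Deaner 2022). With $r$ arms and $K$ outcome levels, Kruskal's (1977) theorem then allows $r+K-2$ classes within a treatment group, and generic uniqueness results allow $(r-1)(K-1)$ (Domanov and De Lathauwer 2015). Sørensen and De Lathauwer (2015) treat coupled decompositions. These results compare a fit with other fits having at most as many classes, so they do not exclude a more complex confounder.

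Another line of work checks identifying assumptions against data. Under faithfulness, independence of $Z$ and $Y$ given $X$ and covariates establishes that the covariates remove confounding (Entner, Hoyer, and Spirtes 2013; Huber and Kueck 2022; see also de Luna and Johansson 2014). Rank constraints have been used to validate negative controls in linear models (Kummerfeld, Lim, and Shi 2024) and to learn discrete latent structure under full-rank assumptions (Chen et al. 2024). We borrow from this literature the exclusion of exceptional mechanisms (Meek 1995; Pearl 2009).

Our approach applies that independence check to every signed reweighting of the trial. This can uncover strata that no value of the covariate isolates. Since there is a continuum of weights, some can pass the check by accident, even for generic mechanisms. Theorem 1 gives an observable condition that excludes such accidents for every confounder. Theorem 2 does the same for potential outcome types. Theorem 3 shows that no valid rule reaches further in either model family. In a two-arm trial, the limit is $2K-2$ classes, compared with Kruskal's $K$, and the number of classes is not assumed.

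## Preliminaries

Let $Z\in\{1,\dots,r\}$, $X\in\{0,1\}$, $Y\in\{0,\dots,K-1\}$ and $W\in\{1,\dots,d\}$, with $r,K\ge2$. The confounder $U$ takes values in any measurable space. We use only the following consequences of (1):

- $Y=Y_X$, and $Z$ is independent of $U$.
- For each $x$ separately, $(Z,X)$, $W$ and $Y_x$ are mutually independent given $U$.

Let $a(U)\in\mathbb R^d$ and $f_x(U)\in\mathbb R^K$ be the conditional distributions of $W$ and $Y_x$ given $U$. We call $f=(f_0,f_1)$ the *risk profile*. The *population* is the joint law of $(U,W,Y_0,Y_1)$. The *compliance mechanism* is $\pi=(\pi_1,\dots,\pi_r)$, where $\pi_z(U)=\mathrm{pr}(X=1\mid Z=z,U)$. The observed law $P=P(\pi)$ is

$$\mathrm{pr}(w,X=1,y\mid z)=E[\pi_z\,a_w f_{1,y}],\qquad \mathrm{pr}(w,X=0,y\mid z)=E[(1-\pi_z)\,a_w f_{0,y}]. \tag{2}$$

Fix the population. As the $\pi_z$ range over all bounded measurable functions, (2) sweeps out a finite-dimensional affine space $\mathcal A$. This is the affine hull of the attainable laws.

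**Definition 1.** A set of mechanisms is *negligible* if its image lies in a countable union of zero sets of polynomials, none of which vanishes identically on $\mathcal A$.

If $U$ is finite, a negligible set has Lebesgue measure zero. In general it is meager in the supremum norm. It also has probability zero under any random choice of $\pi$ that gives $P(\pi)$ a density on $\mathcal A$. No genericity is required of the population.

A *rule* is a Borel map that, given an observed law, either reports the causal effects $\mathrm{pr}(Y_x=y)$ or abstains. It is *sound* if, for every population, it reports a wrong value only for a negligible set of mechanisms.

A *weight* is a function $\lambda$ of $W$, regarded as a vector in $\mathbb R^d$. It may take negative values. The reweighted trial is the observable array $p^\lambda=(p^\lambda_{zx})$ with entries

$$p^\lambda_{zx}(y)=E[\lambda(W)\,1\{X=x,Y=y\}\mid Z=z].$$

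Put $\ell_\lambda(U)=E[\lambda(W)\mid U]=\lambda^Ta(U)$. Then (2) gives

$$p^\lambda_{z1}=E[\pi_z\ell_\lambda f_1],\qquad p^\lambda_{z0}=E[(1-\pi_z)\ell_\lambda f_0]. \tag{3}$$

## Main Result

### Identification

A weight $\lambda$ is *pure*, with *profile* $g=(g_0,g_1)$, if $E\lambda(W)=1$ and

$$p^\lambda_{z0}=(1-t_z)g_0,\qquad p^\lambda_{z1}=t_zg_1\qquad(z=1,\dots,r),$$

where $g_0,g_1$ are probability vectors and the real numbers $t_z$ are not all equal. Thus the reweighted trial has the form of an unconfounded trial with a relevant instrument.

Let $F^*\subset\mathbb R^K\times\mathbb R^K$ consist of the pairs of vectors with equal sums. For a subspace $F\subset F^*$ with projections $F_0$ and $F_1$, put

$$e(F)=(\dim F_0-1)+(\dim F_1-1)+(r-2)(\dim F-1).$$

Let $L(F)$ be the space of weights $\mu$ such that, for all $z,z',x$,

$$p^\mu_{zx}\in F_x,\qquad (p^\mu_{z'0}-p^\mu_{z0},\;p^\mu_{z1}-p^\mu_{z'1})\in F. \tag{4}$$

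**Definition 2.** A pure weight with profile $g$ is *rigid* if every subspace $F\subset F^*$ containing $g$ satisfies

$$\dim L(F)\le e(F)\qquad\text{or}\qquad L(F)=L(\mathrm{span}\,g).$$

Purity and rigidity depend only on $P$. The number $e(F)$ counts the equations that purity imposes on a mixture of profiles spanning $F$. Rigidity says that there are too few weights to solve these equations by accident. In form, it resembles the dimension conditions of Lovitz and Petrov (2023) for tensor decompositions.

**Theorem 1.** *For every population, the following statements hold for all mechanisms outside a negligible set.*

*(a) If $\lambda$ is a rigid pure weight with profile $g$, then $\ell_\lambda(U)=0$ almost surely on $\{f(U)\ne g\}$. In particular, $\mathrm{pr}(f(U)=g)>0$.*

*(b) Suppose that $\sum_{v}c_v\lambda_v$ is the constant weight $1$, where the finitely many $\lambda_v$ are rigid pure weights with profiles $g^v$. Then the law of $f(U)$ is $\sum_vc_v\delta_{g^v}$, and*

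$$\mathrm{pr}(Y_x=y)=\sum_vc_v\,g^v_x(y).$$

We next consider a potential outcome type $u=(i,j)$, meaning $Y_0=i$ and $Y_1=j$. Such a subject can be observed only in the cells $(X,Y)=(0,i)$ and $(1,j)$. Let $R_u\lambda$ be the array $p^\lambda$ with these two cells deleted from every arm. This defines an observable linear map

$$R_u:\mathbb R^d\to\mathbb R^r\otimes\mathbb R^{2K-2}.$$

Write $\mathbf e_z\otimes h$ for the array equal to $h$ in arm $z$ and zero in the other arms. The *rank condition* for $u$ is:

$$\text{no nonzero } h\in\mathbb R^{2K-2}\text{ has }\mathbf e_z\otimes h\in\operatorname{range}R_u\text{ for every } z. \tag{5}$$

**Theorem 2.** *For every population, the following statements hold for all mechanisms outside a negligible set.*

*(a) If $u=(i,j)$ satisfies (5) and $R_u\lambda=0$, then $(Y_0,Y_1)=(i,j)$ almost surely on $\{\ell_\lambda(U)\ne0\}$.*

*(b) Suppose that $\sum_u\lambda_u=1$, where $R_u\lambda_u=0$ for every type $u$, and (5) holds whenever $\lambda_u\ne0$. Then, for every $u=(i,j)$,*

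$$\mathrm{pr}(Y_0=i,Y_1=j,X=x\mid z)=E[\lambda_u(W)1\{X=x\}\mid z].$$

*In particular, $\mathrm{pr}(Y_0=i,Y_1=j)=E\lambda_u(W)$.*

To determine how far these conditions reach, consider two families of models.

- In the *$k$-class model*, $U$ has $k$ values, and each has its own proxy distribution, risk profile and compliance probabilities.
- In the *type model*, $U=(Y_0,Y_1)$. For $r=K=2$, this is the model of Kawakami (2021).

In both families, all free probabilities are strictly between zero and one, and "almost every" refers to Lebesgue measure on them.

**Theorem 3.**

*(a) Let $k\le2(r-1)(K-1)$ and $d\ge k$, and merge $W$ into $k$ categories. The observed law of almost every $k$-class model satisfies the hypothesis of Theorem 1(b).*

*(b) Let $K\le2r-2$ and $d\ge K^2$, and merge $W$ into $K^2$ categories. The observed law of almost every type model satisfies the hypothesis of Theorem 2(b).*

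*(c) Let $d$ be arbitrary. If $k>2(r-1)(K-1)$, every sound rule abstains at almost every $k$-class model. If $K>2r-2$, every sound rule abstains at almost every type model.*

The proofs are in the Appendix. Theorems 1 and 2 each define a sound rule: report the formula when its hypothesis holds and all admissible choices of weights agree. These rules are semialgebraic, hence Borel. By Theorem 3 and Fubini's theorem, they give the correct answer almost everywhere in the ranges (a) and (b). Both thresholds are therefore exact.

### Some Remarks

First, rigidity is automatic when the outcome is rich enough. Suppose that for each $x$ there is an arm $z$ in which the $d\times K$ table $\mathrm{pr}(w,x,y\mid z)$ has rank $d$. Then $q=\dim L(F)$ is at most $\dim F_x$ for both $x$, so $e(F)\ge2q-2$. If $q\ge2$, this gives $e(F)\ge q$. If $q=1$, then $L(F)=L(\mathrm{span}\,g)$. Hence every pure weight is rigid. Theorem 3(a) also covers models with $k>K$, where these tables cannot have rank $k$.

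Second, consider the binary two-arm model under Kawakami's invertibility conditions, with $W$ merged into his four categories. Write $\pi(i,j)\in\mathbb R^2$ for the uptake of a type in the two arms, and put $i'=1-i$ and $j'=1-j$. With coordinates grouped by treatment, the range of $R_{(i,j)}$ is spanned by

$$(1-\pi(i',j),\,0),\qquad(0,\,\pi(i,j')),\qquad(1-\pi(i',j'),\,\pi(i',j')).$$

Its annihilator is spanned by a pair $(\xi_0,\xi_1)$ of nonzero vectors, with $\xi_0\perp1-\pi(i',j)$ and $\xi_1\perp\pi(i,j')$. Condition (5) says that $\xi_0$ and $\xi_1$ are linearly independent. This holds whenever assignment raises uptake in every type. For such an observed law, Theorem 2 shows that the fitted type probabilities are the true ones, whatever the actual confounder, unless its mechanism is exceptional. The four weights $\lambda_u$ form a basis, so $a(U)$ is determined by the type. Kawakami's additional independence assumption thus becomes a conclusion.

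Third, Theorem 1(b) gives sharp bounds on the joint probabilities of potential outcomes. The possible joint laws are exactly $\sum_g\mathrm{pr}(f(U)=g)\,\kappa_g$, where $\kappa_g$ is any coupling of $g_0$ and $g_1$. Changing these couplings leaves (2) unchanged for every mechanism.

Fourth, the assumptions survive the grouping of $W$ and $Y$. Theorems 1 and 2 therefore apply to continuous covariates and outcomes through finite partitions. Countably many partitions can be used together by taking the union of their exceptional sets.

Finally, the exceptional set cannot be removed. Taking $U=(W,Y_0,Y_1)$ puts every instrumental variable model with a baseline covariate in the form (1). A rule valid for all mechanisms could not improve on the sharp instrumental variable bounds computed within levels of $W$.

## Discussion

For generic compliance, an instrument and one proxy can establish from the observed law that latent risk strata exist, and even that potential outcomes are constant on them. No bound on the confounder is assumed. In the two model families considered, we found exactly when this is possible. In particular, with two arms, the binary outcome is the only case in which a generic type model can be confirmed in this way.

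The results have three limitations. First, the hypotheses of Theorems 1(b) and 2(b) force the number of risk profiles to be finite. If the population also contains a continuum of profiles, only the statements about individual strata apply. Second, the theorems give no guarantee for a family of mechanisms that is itself negligible. One-sided noncompliance is such a family, and compliance that ignores part of $U$ can be another. Third, we have studied identification only. Testing the conditions in finite samples, and bounding the error when they hold approximately, remain open.

## Appendix: Proofs

### Supports of Weights

Fix the population, and put $S_\lambda=\{\ell_\lambda(U)\ne0\}$. The following lemma lets us treat an arbitrary confounder by finite-dimensional arguments.

**Lemma 1.** *Up to null sets, the events $S_\lambda$, $\lambda\in\mathbb R^d$, form a countable family.*

*Proof.* Probabilities refer to the law of $a(U)$. Proceed through the dimensions $j=0,\dots,d$. For a $j$-dimensional subspace $B$, let $B^\circ$ be $B$ minus all charged subspaces of smaller dimension, and call $B$ *charged* if $B^\circ$ has positive probability.

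If $C$ is a subspace with $\dim C<\dim B$, then $B^\circ\cap C$ is null. Indeed, it is empty if $C$ is charged, and otherwise it lies in the null set $C^\circ$. Hence the sets $B^\circ$ of a given dimension are disjoint up to null sets. Inductively, only countably many subspaces are charged, and their sets $B^\circ$ cover $\mathbb R^d$ up to a null set.

Let $H$ be any subspace, and let $H'$ be the span of the charged subspaces contained in $H$. If $B\not\subset H$, then $B^\circ\cap H$ is null. Therefore $H\setminus H'$ is null. Since $H'$ is the span of at most $d$ charged subspaces, it belongs to a countable family. Taking $H=\lambda^\perp$ proves the lemma. ∎

For an event $S$ in this family, define

$$L_S=\{\mu:\ell_\mu=0\text{ almost surely outside }S\}.$$

Let $h(U)$ be a bounded vector function, and let $F$ be the smallest subspace containing $h(U)$ almost surely on $S$. For $\mu\in L_S$, the linear map $\gamma\mapsto E[\gamma\ell_\mu h]$ sends bounded functions into $F$. Its range is the column space of $E[\ell_\mu^2hh^T]$, because both have orthogonal complement $\{\xi:\ell_\mu\,\xi^Th=0\text{ a.s.}\}$.

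Call $\mu$ *full* for $h$ if this range equals $F$. The full weights form an open semialgebraic subset of $L_S$, and they include every $\mu$ with $S_\mu=S$.

We use three standard facts about semialgebraic sets (Bochnak, Coste, and Roy 1998):

- Projections are semialgebraic and do not increase dimension.
- The dimension of a family is at most that of its base plus that of its largest fiber.
- A semialgebraic subset of $\mathcal A$ that is null, or equivalently of lower dimension, lies in the zero set of a polynomial that is nonzero on $\mathcal A$.

### Proof of Theorem 1

Fix an event $S$ of positive probability from Lemma 1. Let $F\subset F^*$ be the smallest subspace containing $f(U)$ almost surely on $S$. Write $\rho=\dim F$ and $\rho_x=\dim F_x$.

*Step 1: purity imposes at least $e(F)$ conditions.* Fix $\lambda\in L_S$ that is full for $f$ and has $E\lambda(W)=1$. Put

$$m=(m_0,m_1)=E[\ell_\lambda f],\qquad\varphi_z=E[\pi_z\ell_\lambda f].$$

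By (3), $\varphi_z=(m_0-p^\lambda_{z0},\,p^\lambda_{z1})$. Since $\lambda$ is full, $P\mapsto(\varphi_1,\dots,\varphi_r)$ is an affine map from $\mathcal A$ onto $F^r$.

Suppose that $\lambda$ is pure at $P$ with profile $g$. Then

$$\varphi_z=(m_0-g_0,\,0)+t_zg.$$

The $t_z$ are not all equal, so $g\in F$. It follows that $(m_0-g_0,0)\in F$. As $m-g\in F$, we also have $(0,m_1-g_1)\in F$.

The intersections of $F$ with the two coordinate factors have dimensions $\rho-\rho_1$ and $\rho-\rho_0$. Thus $g$ lies in a fixed affine space of dimension $2\rho-\rho_0-\rho_1$. Allowing $r$ further parameters $t_z$, the laws at which $\lambda$ is pure have codimension at least

$$r\rho-(2\rho-\rho_0-\rho_1)-r=e(F)$$

in $\mathcal A$.

*Step 2: the exceptional laws.* The normalized full weights form a semialgebraic set of dimension at most $\dim L_S-1$. Suppose that $\dim L_S\le e(F)$. By Step 1, the laws at which some full weight is pure form a semialgebraic set of dimension less than $\dim\mathcal A$. Discard these laws.

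Also choose one full weight $\lambda_S$. As $P$ ranges over $\mathcal A$, the pair $(p^{\lambda_S}_{1x},p^{\lambda_S}_{2x})$ ranges over $F_x^2$. For each $x$ with $\rho_x\ge2$, discard the proper algebraic subset on which this pair is linearly dependent.

Do this for every $S$. By Lemma 1, the discarded mechanisms form a negligible set.

*Step 3: conclusion.* At a remaining law, let $\lambda$ be rigid and pure with profile $g$. Take $S=S_\lambda$, which has positive probability because $E\ell_\lambda=1$. Step 1 gives $g\in F$, and Step 2 gives $\dim L_S>e(F)$.

By (3), $L_S\subset L(F)$. Rigidity therefore implies $L(F)=L(\mathrm{span}\,g)$. In particular, $p^{\lambda_S}_{zx}$ is a multiple of $g_x$ for all $z$ and $x$. The second exclusion in Step 2 forces $\rho_0=\rho_1=1$. Since $f_x(U)$ and $g_x$ are probability vectors, $f(U)=g$ almost surely on $S$. This proves (a).

Under the hypothesis of (b), $\sum_vc_v\ell_{\lambda_v}=1$. By (a), $f(U)$ almost surely equals one of the $g^v$, and

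$$1\{f(U)=g\}=\sum_{v:\,g^v=g}c_v\ell_{\lambda_v}(U).$$

Taking expectations proves (b). ∎

### Proof of Theorem 2

Fix $u=(i,j)$ and an event $S$ from Lemma 1. Let $\bar f_0$ and $\bar f_1$ be $f_0$ and $f_1$ with entries $i$ and $j$, respectively, deleted. Put $h=(-\bar f_0,\bar f_1)$, and let $\bar F$ be the smallest subspace containing $h(U)$ almost surely on $S$. By (3), arm $z$ of $R_u\mu$ is

$$E[\pi_z\ell_\mu h]+\eta(\mu),\qquad\text{where }\eta(\mu)=(E[\ell_\mu\bar f_0],\,0).$$

Define the subspace $M=\{\mu\in L_S:\eta(\mu)\in\bar F\}$, which does not depend on the mechanism. Every $\mu\in L_S$ with $R_u\mu=0$ lies in $M$, and $R_u(M)\subset\bar F^r$.

Let $M^\circ$ be the open set of weights in $M$ that are full for $h$. The smooth map

$$\mathcal A\times M^\circ\to\bar F^r,\qquad(P,\mu)\mapsto R_u\mu,$$

is a submersion, since its derivative in $P$ is onto. By the parametric transversality theorem (Guillemin and Pollack 1974), for almost every $P$, zero is a regular value of $\mu\mapsto R_u\mu$ on $M^\circ$. This map is linear. Hence, for almost every $P$,

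$$R_u\mu=0\text{ for some }\mu\in M^\circ\quad\Longrightarrow\quad R_u(M)=\bar F^r. \tag{6}$$

The laws violating (6) form a null semialgebraic set. Discarding them for all $u$ and $S$ removes a negligible set of mechanisms.

At a remaining law, suppose that (5) holds and $R_u\lambda=0$. Take $S=S_\lambda$, so that $\lambda\in M^\circ$. By (6), the range of $R_u$ contains $\mathbf e_z\otimes\bar F$ for every $z$. Condition (5) forces $\bar F=0$. Thus $f_0(U)$ and $f_1(U)$ are the point masses at $i$ and $j$ almost surely on $S$. This proves (a).

In (b), the functions $\ell_{\lambda_u}$ sum to one, and by (a) their supports are disjoint up to null sets. Hence $\ell_{\lambda_u}(U)=1\{(Y_0,Y_1)=u\}$ almost surely. Summing (3) over the outcome gives the formula. ∎

### Proof of Theorem 3

We treat both families together, with $k=K^2$ in the type model. Let $A$ be the $d\times k$ matrix with entries $\mathrm{pr}(W=w,U=v)$. Let $b$ be the matrix whose row $v$ is the array

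$$b_v=\big((1-\pi_z(v))f_0(v),\ \pi_z(v)f_1(v)\big)_{z=1}^r.$$

Then $P=Ab$. Each $b_v$ lies in the space $\mathcal E$ of arrays whose total is the same in all arms. This space has dimension $r(2K-1)+1$.

In (a) and (b), the merged matrix $A$ is square and almost always invertible. Let $\lambda_v$ be row $v$ of $A^{-1}$. Then

$$p^{\lambda_v}=b_v,\qquad E\lambda_v(W)=1,\qquad\sum_v\mathrm{pr}(U=v)\lambda_v=1. \tag{7}$$

**Part (a).** For almost all parameters, each $\lambda_v$ is pure with profile $f(v)$. It remains to prove rigidity.

We use two classical facts. Let $\mathcal X$ be an irreducible complex projective variety of codimension $c\ge1$ that lies in no hyperplane.

- *The trisecant lemma.* The span of $k\le c$ general points of $\mathcal X$ meets $\mathcal X$ in exactly those points, and the intersection is reduced (Chiantini and Ciliberto 2002, Proposition 2.6).
- *The degree bound.* The degree of $\mathcal X$ is at least $c+1$. By Bézout's theorem, a finite reduced intersection with a projective $c$-plane therefore has at least $c+1$ points (Harris 1992, Lecture 18).

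Let $F\subset F^*$ contain a pair of probability vectors, and write $\rho,\rho_0,\rho_1$ as before. The arrays satisfying (4) form a space $\mathcal E_F$ of dimension $\rho_0+\rho_1+(r-1)\rho$. Indeed, one chooses the first arm in $F_0\times F_1$ and then $r-1$ differences in $F$.

Let $\mathcal X_F$ be the projective closure of the arrays

$$\big((s-t_z)h_0,\ t_zh_1\big)_{z=1}^r,\qquad h\in F\otimes\mathbb C,\quad s,t_z\in\mathbb C.$$

This variety is irreducible. It spans the complexification of $\mathcal E_F$, as the choices $(s,t)=(1,0)$, $(1,\mathbf 1)$ and $(0,\mathbf e_z)$ show.

At a general point, normalize $s$ and the common sum of $h_0,h_1$ to one. The array then determines $t$ and $h$, so $\dim\mathcal X_F=r+\rho-1$. Its codimension in the projectivization of $\mathcal E_F$ is therefore $e(F)$. In particular, $\mathcal E_{F^*}=\mathcal E$, and $\mathcal X_{F^*}$ has codimension $2(r-1)(K-1)\ge k$.

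The admissible real arrays are Zariski dense in $\mathcal X_{F^*}$. So, for almost all parameters, the $b_v$ are linearly independent, and their span $V$ meets $\mathcal X_{F^*}$ in the reduced set of these $k$ points. We may also assume that the profiles, and each of their two components, are in linear general position. The map $\mu\mapsto p^\mu$ identifies $L(F)$ with $V\cap\mathcal E_F$.

Suppose that $F$ contains $f(v)$ and that $\dim L(F)>e(F)$. If $e(F)=0$, then $F=\mathrm{span}\,f(v)$, which Definition 2 permits.

Otherwise put $j=e(F)+1$, so that $2\le j\le k$. Choose a $j$-dimensional subspace of $V\cap\mathcal E_F$. Since $\mathcal X_F\subset\mathcal X_{F^*}$, its projective intersection with $\mathcal X_F$ is a reduced subset of the $k$ points. By the degree bound, it contains at least $j$ of them. Differencing arms shows that the profiles of these $j$ classes lie in $F$. General position gives

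$$e(F)\ge2\big(\min(j,K)-1\big)+(r-2)\big(\min(j,2K-1)-1\big).$$

If $j\le2K-2$, the first term is at least $j$. If $j\ge2K-1$, the right side equals $2(r-1)(K-1)\ge k\ge j$. Both cases contradict $j=e(F)+1$. Thus every $\lambda_v$ is rigid, and (7) proves (a).

**Part (b).** Fix a type $u$, and let $\bar b_v$ be $b_v$ with the two cells of $u$ deleted. By (7), $R_u\lambda_u=0$, and the range of $R_u$ is

$$\bar V=\mathrm{span}\{\bar b_v:v\ne u\}.$$

After multiplying each $\lambda_u$ by $\mathrm{pr}(U=u)$, part (b) follows from the first assertion below.

**Lemma 2.** *For almost every mechanism in the type model:*

*(i) if $K\le2r-2$, no nonzero $h$ has $\mathbf e_z\otimes h\in\bar V$ for all $z$;*

*(ii) if $K\ge2r-1$, then $\bar V=\mathbb R^r\otimes\mathbb R^{2K-2}$.*

*Proof.* Relabel the outcomes under each treatment so that $u=(0,0)$, and put $n=K-1$. Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ be the basis vectors of the remaining untreated and treated cells. Put $\alpha_0=\beta_0=0$. Consider the vectors

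$$\bar b_{(i,j)}=\sum_z\mathbf e_z\otimes\big((s-t_z)\alpha_i+t_z\beta_j\big), \tag{8}$$

with real $s,t_z$ chosen separately for each type. The model has $s=1$.

For (i), it suffices that the system $\mathbf e_z\otimes h=\sum_{v\ne u}c_{zv}\bar b_v$, $z=1,\dots,r$, has only the zero solution $(h,c)$. This property and (ii) are both maximal-rank conditions, and neither changes when a vector $\bar b_v$ is rescaled. It is therefore enough to give one example of the form (8) for each. A small perturbation makes every $s$ nonzero, and rescaling makes it one.

Regard type $(i,j)$ as an edge joining $\alpha_i$ to $\beta_j$, with $0$ as a root vertex. The edges at the root form a spanning star. The other edges split into the matchings

$$N_q=\{(i,j):1\le i,j\le n,\ j-i\equiv q\pmod n\},\qquad q=1,\dots,n.$$

For $l=1,\dots,\lfloor n/2\rfloor$, the union $N_{2l-1}\cup N_{2l}$ is a cycle through all nonroot vertices. Exchange one of its edges at $\alpha_l$ with the star edge at $\alpha_l$. Each cycle becomes a spanning tree, and the modified star remains one. We obtain $\lfloor n/2\rfloor+1$ edge-disjoint spanning trees. They cover all edges except possibly the diagonal edges $(i,i)$.

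If $K\ge2r-1$, there are at least $r$ trees. For $z=1,\dots,r$, give each edge of tree $z$ the vector $\mathbf e_z\otimes(\alpha_i-\beta_j)$. These vectors span the whole space, which proves (ii).

If $K\le2r-2$, there are at most $r-1$ trees. So the nondiagonal edges split into forests $G_2,\dots,G_r$, some possibly empty. Choose the following instances of (8):

$$\bar b_{(i,j)}=\begin{cases}(\mathbf e_1+\mathbf e_2)\otimes(\alpha_i-\beta_i),&i=j,\\[2pt] \mathbf e_1\otimes\beta_j+\sum_{z\ge2}\mathbf e_z\otimes\alpha_i,&(i,j)\in G_2,\\[2pt] \mathbf e_z\otimes(\alpha_i-\beta_j),&(i,j)\in G_z,\ z\ge3.\end{cases}$$

These vectors are linearly independent. In a linear relation, the coordinates $\mathbf e_1\otimes\alpha_i$ first eliminate the diagonal edges. The coordinates $\mathbf e_2\otimes\alpha_i$ and $\mathbf e_1\otimes\beta_j$ then eliminate $G_2$, by repeatedly removing a nonroot leaf. The same argument in arm $z$ eliminates $G_z$.

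In every chosen vector, the coordinates $\mathbf e_1\otimes\alpha_i$ and $\mathbf e_2\otimes\beta_i$ sum to zero for each $i$. Hence $\mathbf e_1\otimes h\in\bar V$ forces the $\alpha$-coordinates of $h$ to vanish, and $\mathbf e_2\otimes h\in\bar V$ forces its $\beta$-coordinates to vanish. Independence then gives $c=0$. This proves (i). ∎

**Part (c).** Let $\theta$ denote the free parameters of $b$. Let $T_v$ be the span of $b_v$ and its partial derivatives. Above either threshold, for almost every $\theta$ and every $v$,

$$T_v+\mathrm{span}\{b_{v'}:v'\ne v\}=\mathcal E. \tag{9}$$

In the class model, $T_v$ has codimension $2(r-1)(K-1)\le k-1$, and the other rows are general points of a variety spanning $\mathcal E$. In the type model, $T_v$ is the kernel of the map on $\mathcal E$ that deletes the cells of $v$, so Lemma 2(ii) gives (9).

For invertible $k\times k$ matrices $Q$ with unit row sums, define

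$$\Gamma(A,\theta,Q)=(A',b')=(AQ^{-1},\,Qb).$$

The entries of $A'$ sum to one, each row of $b'$ has total one in every arm, and $A'b'=Ab$. By (9), the differential of $\Gamma$ onto the affine space of such pairs is surjective at $Q=I$ for almost every $\theta$. Since $\Gamma$ is rational, it is a submersion almost everywhere. Preimages of null sets are therefore null.

Let $\mathcal O$ be the open set of triples with $(A,\theta)$ admissible and with $Q$ and $AQ^{-1}$ strictly positive. Every admissible $(A,\theta)$ has a nonempty section in $\mathcal O$, obtained by taking a positive $Q$ near $I$. At a point of $\mathcal O$, row $v$ of $b'$ is the law of a trial in which $(Y_0,Y_1)$ has the strictly positive distribution

$$\nu_v=\sum_{v'}Q_{vv'}\,f_0(v')\otimes f_1(v'),$$

and in which the compliance probabilities given $(Y_0,Y_1)$ lie strictly between zero and one.

For any positive $A'$, construct a population as follows. Draw $(W,v)$ from $A'$, draw $(Y_0,Y_1)$ from $\nu_v$, and set $U'=(v,Y_0,Y_1)$. This population satisfies our assumptions.

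Changing compliance at $(v,i,j)$ in one arm moves mass between cells $(0,i)$ and $(1,j)$ of row $v$. These directions span all changes with total zero. The mechanisms of this population therefore map, by an affine submersion, onto a set containing a neighborhood of $b'$. The same is true after a small change of $\nu_1$ that alters its $Y_1$-marginal. The neighborhood does not depend on $A'$.

The two populations have different causal effects. Almost everywhere in their common neighborhood, a sound rule must either abstain or be correct for both. It therefore abstains almost everywhere there, for every positive $A'$.

Countably many such neighborhoods cover all the matrices $b'$ arising from $\mathcal O$. By Fubini's theorem and the null-preimage property of $\Gamma$, the rule abstains at $Ab$ for almost every $(A,\theta,Q)\in\mathcal O$. This event does not depend on $Q$, so the rule abstains for almost every $(A,\theta)$. ∎
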